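\documentclass[runningheads,envcountsame,envcountsect,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\symb}[1]{\mathsf{#1}}
\newcommand{\FV}{\mathit{FV}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TwoExp}{\textnormal{2-\textsc{ExpTime}}}

\begin{document}
\title{Ground Reducibility of Patterns in Higher-Order Pattern Rewrite Systems Is 2-ExpTime-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ground Reducibility in Higher-Order Pattern Rewrite Systems}
\institute{}
\maketitle

\begin{abstract}
A pattern is ground reducible if each of its closed instances contains a redex.
For first-order rewrite systems, this property is known to be \textsc{ExpTime}-complete.
Its special case of quasi-reducibility can be decided for left-linear first-order systems with free constructors and decidable guards by computing finite differences of patterns.
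With binders or repeated variables, such differences need not exist.
In this paper, we prove that ground reducibility of higher-order (Miller) patterns w.r.t.\ finite simply typed pattern rewrite systems without guards is decidable and \TwoExp-complete.
The order of types is arbitrary, no pattern has to be linear, and constructors need not be free.
The lower bound already holds for left-linear rules that bind only variables of base type.
We then show that quasi-reducibility remains decidable when the rules have guards over a decidable built-in theory, provided that the guards of rules headed by constructors are Boolean combinations of one-variable constraints.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A term is \emph{ground reducible} w.r.t.\ a rewrite system if all of its closed instances are reducible.
This property is the basis of tests for completeness of function definitions and of inductive theorem proving by rewriting~\cite{JK89}.
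For first-order systems, it was proved decidable by Plaisted~\cite{Pla85} and by Kapur, Narendran, and Zhang~\cite{KNZ87}, and \textsc{ExpTime}-complete by Comon and Jacquemard~\cite{CJ03}.
A special case is \emph{quasi-reducibility}: every defined symbol applied to closed constructor terms gives a reducible term.

Nishida, Kojima, and Nakamura~\cite{NKN25} decide quasi-reducibility for a class of logically constrained term rewrite systems (LCTRSs)~\cite{KN13}.
They subtract the left-hand sides from the most general patterns and test whether the resulting finite set of constrained patterns is empty.
This method needs three assumptions.
The left-hand sides must be linear, since complements of non-linear patterns are in general not finite unions of patterns~\cite{LM87}.
There must be no binders, since ``$x$ occurs in the body'' is not expressible by finitely many patterns either~\cite{MP03}.
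Finally, constructors must be free, since otherwise a redex may lie at any depth.
Specifications of syntax with binders often violate all three assumptions.
A standard format for them is that of \emph{pattern rewrite systems} (PRSs)~\cite{MN98}, whose left-hand sides are higher-order patterns in the sense of Miller~\cite{Mil91}.

\begin{example}
\label{ex:formulas}
Take base types $\mathit{nm}$ and $\mathit{fm}$ and the constants
$\symb{tt}:\mathit{fm}$,
$\symb{neg}:\mathit{fm}\to\mathit{fm}$,
$\symb{eq}:\mathit{nm}\to\mathit{nm}\to\mathit{fm}$, and
$\symb{all}:(\mathit{nm}\to\mathit{fm})\to\mathit{fm}$, with the rules
\[
(1)~~\symb{all}(\lambda x.P)\to P
\qquad\qquad
(2)~~\symb{eq}(X,X)\to\symb{tt}.
\]
Rule~(1) applies only if $x$ does not occur in the body.
The pattern
\[
t=\symb{all}(\lambda x.\symb{all}(\lambda y.\symb{all}(\lambda z.Q(x,y,z))))
\]
is ground reducible, because no formula has room for more than two variable occurrences.
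Now add $\symb{and}:\mathit{fm}\to\mathit{fm}\to\mathit{fm}$ and the rule $(3)~\symb{and}(P,P)\to P$.
Then $t$ has an irreducible instance, with the body $\symb{and}(\symb{eq}(x,y),\symb{eq}(y,z))$.
Thus, the answer depends on counting places for variables, and on telling apart subterms that differ only in their variables.
\end{example}

In this paper, we extend the first-order decidability theorem to all finite PRSs and determine the exact complexity.
We know of no earlier decision procedure for this problem.
The first-order proofs replace a subterm by a smaller one in the same state of a finite automaton.
With binders, this fails for two reasons.
A subterm may have to contain unboundedly many variables, so that the binders above it are not vacuous.
Moreover, moving variable occurrences to meet these obligations may make two subterms equal.

We treat the two difficulties one after the other.
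First, we compute a set of terms, finite up to renaming, such that equality tests between all other terms can be ignored: every violation can be repaired in one pass from left to right (Section~\ref{sec:exchange}).
Then, we reduce the remaining problem to a tree automaton with one counter for each type (Section~\ref{sec:weak}).

The main contributions are
(i) \TwoExp-completeness of ground reducibility of patterns w.r.t.\ finite PRSs (Theorem~\ref{thm:main}),
(ii) the same result for the question whether all closed normal forms of base type are constructor terms (Corollary~\ref{cor:sc}), and
(iii) decidability of quasi-reducibility for PRSs with decidable guards, provided that rules headed by constructors have monadic guards (Theorem~\ref{thm:guards}).
The last result drops all three assumptions mentioned above.

\section{Preliminaries}
\label{sec:prelim}

In this section, we fix notation for PRSs.
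See~\cite{BN98,MN98} for background.

A signature $\Sigma$ is a finite set of simply typed constants.
We consider $\lambda$-terms in $\eta$-long $\beta$-normal form, modulo $\alpha$-conversion.
By a \emph{term} we mean one of base type.
It has the form
\[
u=a(\lambda\vec{x}_1.u_1,\ldots,\lambda\vec{x}_r.u_r),
\]
where the \emph{head} $a$ is a constant or a variable, the lists $\vec{x}_i$ may be empty, and the terms $u_i$ are the \emph{immediate subterms} of $u$.
Positions are given by $u|_\epsilon=u$ and $u|_{ip}=u_i|_p$.
We write $p\le q$ if $p$ is a prefix of $q$, and call incomparable positions \emph{parallel}.
The variables $\vec{x}_i$ are \emph{bound at} position $i$, and those bound at $p$ in $u_i$ are bound at $ip$ in $u$.
A variable is \emph{bound along} $p$ if it is bound at some $q\le p$.
Such a variable may belong to the set $\FV(u|_p)$ of free variables of $u|_p$.

Bound variables are named apart from each other and from free variables.
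If two terms have the same heads at all proper prefixes of $p$, we use the same names for the variables bound along $p$ in both.
A \emph{renaming} is a type-preserving bijection on variables.

A \emph{pattern} is a term whose free variables, called \emph{metavariables}, occur only in the form $F(\vec{x})$, where $\vec{x}$ is a list of ($\eta$-expanded) distinct bound variables.
We treat these occurrences as leaves and call their positions \emph{holes}.
The \emph{depth} of a pattern is the maximal length of its positions.
A pattern is \emph{linear} if no metavariable is repeated.
A \emph{PRS} is a finite set of rules whose left-hand sides are patterns headed by constants.
Only the set $L$ of left-hand sides matters for us.
A \emph{redex} is an instance of a member of $L$, and it may have free variables.
A term is \emph{reducible} if one of its subterms is a redex.
Reducibility is invariant under renaming.

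\begin{definition}[ground reducibility]
A pattern $t$ is \emph{ground reducible} if $t\theta$ is reducible for every substitution $\theta$ that maps the metavariables of $t$ to closed $\lambda$-terms over $\Sigma$.
\end{definition}

Substituting $\lambda\vec{y}.s$ for $F$ in $F(\vec{x})$ merely renames $\vec{y}$ to $\vec{x}$.
Hence, as is well known~\cite{Mil91}, a term $u$ is an instance of a pattern $\ell$ if and only if the following hold:
\begin{description}
\item[(M1)] $u$ and $\ell$ have the same head at every position of $\ell$ that is not a hole;
\item[(M2)] if $\ell|_p=F(\vec{x})$, then every variable that is bound along $p$ and free in $u|_p$ is in $\vec{x}$;
\item[(M3)] if $\ell|_p=F(\vec{x})$ and $\ell|_q=F(\vec{y})$, then $\lambda\vec{x}.u|_p=\lambda\vec{y}.u|_q$.
\end{description}
The equation in (M3) implies that $u|_p$ is a renaming of $u|_q$.

In Sections~\ref{sec:exchange} and~\ref{sec:weak}, we fix $\Sigma$, $L$, and a base type $o$, and ask whether there is a closed irreducible term of type $o$.
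Let $\cT$ consist of $o$ and all subexpressions of the types of constants.
All variables in closed terms have types in $\cT$, and we consider only terms with such variables.
Let $n$ bound $|\Sigma|$, $|\cT|$, and the number of arguments of each type in $\cT$.
Let $k\ge1$ bound the depths of the patterns in $L$.
We put
\[
w=(n+1)^k,\qquad g=w^2(kn+1)^{2kn},\qquad c=2kg,\qquad W=5nc.
\]
A term has at most $w$ positions of length at most $k$, and at most $kn$ variables are bound along each of them.
\emph{Exponential} means at most $2^{\mathrm{poly}(n,k)}$, and \emph{doubly exponential} means at most $2^{2^{\mathrm{poly}(n,k)}}$.
A doubly exponential number raised to an exponential power is still doubly exponential.
In particular, up to the names of metavariables, there are doubly exponentially many patterns of depth at most $k$.

\section{Exchange of Subterms}
\label{sec:exchange}

In this section, we show that condition (M3) matters only for finitely many terms up to renaming.

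\subsection{Exchange Sets}

We first describe terms that can be replaced without disturbing their surroundings.

\begin{definition}[similarity]
Let $X$ be a set of variables.
A \emph{local fact over $X$} about a term $u$ is a statement
\[
x\in\FV(u|_p)\qquad\mbox{or}\qquad\lambda\vec{x}.u|_p=\lambda\vec{y}.u|_q,
\]
where $|p|,|q|\le k$, and $\vec{x},\vec{y}$ are lists of at most $kn$ distinct variables.
Here, $x$ and the members of $\vec{x}$ are in $X$ or bound along $p$, and the members of $\vec{y}$ are in $X$ or bound along $q$.
Two terms are \emph{$X$-similar} if they have the same free variables, the same heads at all positions of length at most $k$, and the same true local facts over $X$.
\end{definition}

\begin{definition}[exchange set]
A \emph{demand} on a term $u$ is a pair $(p,s)$ of a position $p$ of $u$ with $|p|\le k$ and a term $s$, such that $p=\epsilon$ or $u|_p\ne s$.
A term $u'$ \emph{meets} it if $u'|_p\ne s$.
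An \emph{exchange set} is a set $\cE$ of irreducible terms, closed under renaming, with the following property:
for every $u\in\cE$, every set $X$ of at most $kn$ variables, and every collection of at most $c$ demands on $u$, some $u'\in\cE$ is $X$-similar to $u$ and meets all the demands.
\end{definition}

Note that $u$ itself need not meet the demands at the root.

\begin{definition}[weak irreducibility]
Let $\cE$ be an exchange set.
A term is \emph{rich} if one of its subterms (possibly itself) is in $\cE$, and \emph{poor} otherwise.
An instance $u$ of $\ell\in L$ is a \emph{weak redex} for $\ell$ if $u|_p$ is poor for every hole $p$ whose metavariable is repeated in $\ell$.
A term is \emph{weakly irreducible} if none of its subterms is a weak redex.
\end{definition}

Every irreducible term is weakly irreducible.
As far as existence is concerned, the converse also holds.

\begin{theorem}[repair]
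\label{thm:repair}
For every exchange set, if there is a closed weakly irreducible term of type $o$, then there is a closed irreducible term of type $o$.
\end{theorem}
\begin{proof}[Sketch]
We replace the minimal subterms in $\cE$ from left to right.
Such a subterm may lie below unboundedly many equality tests.
However, a test between a rich and a poor term needs no attention.
We charge a test between two rich terms to the leftmost replaced subterm of its right side.
All tests charged to one subterm are then located near the point where its path branches off from that of the previous one, so there are boundedly many of them.
The full proof is in Appendix~\ref{app:repair}.
\qed
\end{proof}

\subsection{Construction of an Exchange Set}

A \emph{block} is an irreducible term whose immediate subterms are all poor.
We want an exchange set with few blocks.

\begin{example}
Example~\ref{ex:formulas} has two kinds of exchangeable terms.
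The terms $\symb{neg}^i(\symb{tt})$ with $k<i\le k+c+1$ are similar, and each demand rules out at most one of them.
A long conjunction $\symb{and}(\symb{eq}(x_1,x_2),\symb{and}(\symb{eq}(x_3,x_4),\ldots))$ can be changed by swapping two free variables.
\end{example}

These two kinds suffice in general.

\begin{theorem}[finitely many blocks]
\label{thm:blocks}
There is an exchange set for which every block has at most $nW+1$ free variables and the number of blocks up to renaming is doubly exponential.
A table of the blocks, with shared subterms, can be computed in doubly exponential time.
Heads, subterms, free variables, richness, and equations of the form \textup{(M3)} can be evaluated from the table within the same time bound.
\end{theorem}
\begin{proof}[Sketch]
We put all irreducible terms with more than $W$ free variables into $\cE$.
We generate the other irreducible terms bottom-up, but do not keep a term that would complete a sunflower of similar terms.
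The members of such sunflowers also go into $\cE$.
The sunflower lemma bounds the number of terms kept.
The full proof is in Appendix~\ref{app:blocks}.
\qed
\end{proof}

\section{Existence of Weakly Irreducible Terms}
\label{sec:weak}

In this section, we fix the exchange set of Theorem~\ref{thm:blocks} and decide whether a closed weakly irreducible term of type $o$ exists.

\subsection{Frames and Plans}

We first separate the shape of a term from the choice of its variables.

\begin{definition}[frame]
A \emph{frame} is a finite well-typed tree of type $o$, whose nodes we identify with positions.
Each leaf is labelled by a block up to renaming.
Each inner node is labelled by a constant, or by a type in $\cT$ that stands for a variable head.
Each inner node must have a child that is an inner node or a rich leaf.
The types determine which variables are bound at each node.

An inner node labelled by a type has one \emph{slot} of that type.
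A leaf has one slot for each free variable of its block.
A \emph{binding} assigns to each slot at a node $v$ a variable of the same type that is bound along $v$, such that distinct slots of one leaf get distinct variables.
\end{definition}

A frame and a binding define a closed term.
Whatever the binding is, the rich subterms are exactly those at inner nodes and at rich leaves.

Two slots are \emph{neighbours} if their nodes lie at most $k$ levels below a common node.
A slot has at most $(k+1)w(nW+1)$ neighbours.
Let
\[
C=2kn+(k+1)w(nW+1)+1.
\]
A variable bound at $b$ is \emph{old} if it is among the first $C$ variables of its type bound along $b$.
It is \emph{near} a node $v\ge b$ if $|v|-|b|<2k$.
We keep track of old and near variables individually, and only count the others.

\begin{definition}[plan]
A \emph{plan} consists of a frame, a partial binding, and a set of \emph{promises} $(x,v)$, where $x$ is a variable and $v$ is a node.
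Slots without a variable are \emph{open}.
We require the following:
\begin{description}
\item[(P1)] a variable assigned to a slot at $v$ is old or near $v$;
\item[(P2)] if a slot of type $\tau$ at $v$ is open, then at least $C$ variables of type $\tau$ are bound along $v$;
\item[(P3)] for each promise $(x,v)$, the variable $x$ is not old and is bound exactly $2k$ levels above $v$. Moreover, the subtree of the node $k$ levels above $v$ contains no slot with the variable $x$ and no other promise for $x$.
\end{description}
The \emph{generic term} $z^\circ$ of the plan is obtained by giving pairwise distinct fresh variables to the open slots.
\end{definition}

A promise $(x,v)$ says that some open slot in the subtree of $v$ will receive $x$.

\begin{definition}[safe and balanced plans]
A plan is \emph{safe} if, whenever $v$ is an inner node and $z^\circ|_v$ is a weak redex for $\ell\in L$, there are a hole $p$ with $\ell|_p=F(\vec{x})$ and a promise $(x,v')$ with $v'\ge vp$, such that $x$ is bound along $p$ in $z^\circ|_v$ and is not in $\vec{x}$.
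A plan is \emph{balanced} if, for every type $\tau$, every subtree contains at least as many open slots of type $\tau$ as promises for variables of type $\tau$.
\end{definition}

\begin{theorem}[correctness of plans]
\label{thm:plans}
There is a closed weakly irreducible term of type $o$ if and only if there is a safe and balanced plan.
\end{theorem}
\begin{proof}[Sketch]
Given a term, we open the slots whose variables are neither old nor near, and record the necessary occurrences as promises.
Given a plan, we use balance to keep all promises.
Each remaining open slot receives an old variable that none of its neighbours has.
The full proof is in Appendix~\ref{app:plans}.
\qed
\end{proof}

\subsection{Decision Procedure}

Safety is a finite-state condition, and balance needs only $|\cT|$ counters.

\begin{theorem}[existence of normal forms]
\label{thm:core}
Whether there is a closed irreducible term of type $o$ is decidable in time $2^{2^{\mathrm{poly}(n,k)}}$.
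\end{theorem}
\begin{proof}[Sketch]
Safe plans are recognized by a tree automaton with doubly exponentially many states.
Finding a balanced one is a covering problem for a branching vector addition system of dimension at most $n$.
The method of~\cite{Rac78,DJLL13} bounds the height of a smallest solution doubly exponentially, so the counters can be truncated.
The full proof is in Appendix~\ref{app:core}.
\qed
\end{proof}

\section{Ground Reducibility and Quasi-Reducibility}
\label{sec:main}

In this section, we first derive the main theorem and then add built-in values and guards.

\subsection{Ground Reducibility of Patterns}

The pattern to be tested may be non-linear.
We remove it by adding left-hand sides.
They may be large, but only their depth matters in Theorem~\ref{thm:core}.

\begin{proposition}
\label{prop:target}
Given $\Sigma$, $L$, and a pattern $t$ of total size $m$, one can compute in time $2^{2^{\mathrm{poly}(m)}}$ a signature $\Sigma'$ of size polynomial in $m$, a set $L'$ of left-hand sides of depth at most $m+1$, and a base type $o$, such that $t$ is ground reducible if and only if there is no closed $L'$-irreducible term of type $o$ over $\Sigma'$.
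\end{proposition}
\begin{proof}[Sketch]
A new constant collects the values of the metavariables of $t$.
New left-hand sides describe the values that create a redex above the holes of $t$.
The full proof is in Appendix~\ref{app:target}.
\qed
\end{proof}

\begin{theorem}[complexity of ground reducibility]
\label{thm:main}
Deciding whether a given pattern is ground reducible w.r.t.\ a given PRS is \TwoExp-complete.
It is \TwoExp-hard even if all patterns are linear and of depth at most one, and all bound variables have base types.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:target} and Theorem~\ref{thm:core}.

For the lower bound, recall that a $\lambda I$-term is a $\lambda$-term in which every abstraction binds at least one occurrence.
Schmitz~\cite{Sch16} proved that provability in implicational relevance logic, that is, the existence of a closed $\lambda I$-term of a given simple type $A$, is \TwoExp-complete.
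Given $A$, take a base type $\iota_B$ for each subexpression $B$ of $A$.
For each subexpression $B\to D$, take the constants
\[
\symb{app}_{B,D}:\iota_{B\to D}\to\iota_B\to\iota_D,
\qquad
\symb{lam}_{B,D}:(\iota_B\to\iota_D)\to\iota_{B\to D},
\]
and the left-hand side $\symb{lam}_{B,D}(\lambda x.F)$.
The closed irreducible terms of type $\iota_A$ encode exactly the closed $\lambda I$-terms of type $A$ in which the type of every subterm is a subexpression of $A$.
The $\beta$-normal form of any closed $\lambda I$-term of type $A$ is of this kind, by the subformula property.
So a metavariable of type $\iota_A$ is ground reducible if and only if $A$ is not provable.
Finally, \TwoExp\ is closed under complement.
\qed
\end{proof}

With binders, a defined symbol may be stuck on a bound variable even if it is reducible on all closed arguments.
For sufficient completeness of terminating systems, one therefore needs the following test.

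\begin{corollary}
\label{cor:sc}
Given a PRS and a set $\cC\subseteq\Sigma$, deciding whether every closed irreducible term of base type contains only constants from $\cC$ is \TwoExp-complete.
\end{corollary}
\begin{proof}
We treat each base type $\iota$ separately.
Add fresh base types $\nu,o$, a constant $\symb{top}:(\nu\to\iota)\to o$, and the left-hand side $\symb{top}(\lambda y.F)$.
Give each constant in $\Sigma\setminus\cC$ an extra argument of type $\nu$, and fill these arguments in the old left-hand sides with distinct fresh metavariables.
In a closed term $\symb{top}(\lambda y.u)$, every extra argument is $y$.
So the closed irreducible terms of type $o$ correspond to the old closed irreducible terms of type $\iota$ that contain a constant outside $\cC$.
Theorem~\ref{thm:core} applies.
For hardness, let $\cC$ be the signature in the proof of Theorem~\ref{thm:main}, and add one more constant of type $\iota_A\to o$.
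\qed
\end{proof}

\subsection{Extension to Constrained Patterns}

As in LCTRSs, let some base types be \emph{theory sorts}, each with a possibly infinite set of constants called \emph{values}.
The finitely many other constants are divided into \emph{defined symbols} and \emph{constructors}.
We assume a class of constraints over the values that contains $x=y$ and $x=\mathsf{v}$ for each value $\mathsf{v}$, is closed under Boolean connectives and substitution of variables for variables, and has decidable satisfiability.
We call this a \emph{decidable built-in theory}.

In a \emph{constrained PRS}, each left-hand side $\ell$ is headed by a defined symbol or a constructor and has a constraint $\varphi$ as its guard.
The free variables of $\varphi$ are metavariables of $\ell$ without arguments.
An instance of $\ell$ is a redex if these metavariables are mapped to values that satisfy $\varphi$.
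A guard is \emph{monadic} if it is a Boolean combination of constraints with at most one free variable each, such as $x\le0\land y>0$.
The system is \emph{quasi-reducible} if every closed term whose only defined symbol occurs at the root is reducible.

\begin{theorem}[decidability of quasi-reducibility]
\label{thm:guards}
Quasi-reducibility is decidable for finite constrained PRSs over a decidable built-in theory in which all rules headed by constructors have monadic guards.
\end{theorem}
\begin{proof}[Sketch]
The monadic guards divide the values into finitely many classes, and the other guards inspect only values near the root.
The argument for Theorem~\ref{thm:repair} shows that a bounded number of values from each class suffices.
This leaves finitely many instances of Theorem~\ref{thm:core}.
The full proof is in Appendix~\ref{app:guards}.
\qed
\end{proof}

Rules headed by defined symbols may have arbitrary guards from the theory.
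The decidability result of~\cite{NKN25} corresponds to first-order left-linear systems without rules for constructors, where extra variables in guards are read as existentially quantified.

\section{Related Work}
\label{sec:related}

First-order ground reducibility was settled in~\cite{Pla85,KNZ87,CJ03}.
The techniques were later extended to the HOM problem and to inclusion of sets of normal forms~\cite{CGGR16}, and to normal forms generated by tree grammars~\cite{BCLR22}.
These works use finite ranked alphabets without binders.
The idea of keeping a bounded family of independent replacements for each state comes from~\cite{CJ03,CGGR16}, and our use of sunflowers follows it.
Their proofs shrink a minimal accepted term.
Theorem~\ref{thm:repair} instead discards most equality tests at once, which allows us to run a counter argument afterwards.

Lugiez~\cite{Lug95} proved that quantified equational formulas over higher-order patterns are decidable, and that complement problems for general second-order terms are not.
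Such formulas express matching at finitely many given positions, which covers quasi-reducibility for unguarded rules over free constructors.
They do not provide quantification over all subterms.
Momigliano and Pfenning~\cite{MP03} obtain complements for a class of linear higher-order patterns by adding strictness to the calculus.
This also concerns matching at the root.

For constrained systems, the closest result is~\cite{NKN25}.
It computes the complement explicitly, which is not possible in our setting.
Rewriting induction for higher-order constrained systems without $\lambda$-abstraction~\cite{HK26} assumes the corresponding property of quasi-reductivity.

The connection between non-vacuous binding and branching vector addition systems is due to Schmitz~\cite{Sch16}, and our lower bound is a direct use of his theorem.
The bound on heights in Appendix~\ref{app:core} is the argument of Demri et al.~\cite{DJLL13}, which builds on Rackoff~\cite{Rac78}.
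We repeat it because we need its dependence on the number of states.
The representation of terms in Appendix~\ref{app:blocks} is in the spirit of co-de Bruijn syntax~\cite{McB18}.

\section{Conclusion}
\label{sec:conclusion}

We proved that ground reducibility of higher-order patterns w.r.t.\ finite PRSs is \TwoExp-complete.
Thus, binders cost one exponential over the first-order problem, while non-linearity and higher types add nothing further.
We also decided quasi-reducibility for PRSs with decidable guards whose constructor rules have monadic guards.

Our results do not cover the case where the term to be tested is not a pattern, or the case where guards of constructor rules relate several values.
We have also not analysed the complexity of the procedure for constrained systems.

\begin{thebibliography}{99}
\bibitem{BN98} Baader, F., Nipkow, T.: Term Rewriting and All That. Cambridge University Press (1998)
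\bibitem{BCLR22} Bessai, J., Czajka, {\L}., Laarmann, F., Rehof, J.: Restricting tree grammars with term rewriting. In: FSCD 2022, LIPIcs, article 14 (2022)
\bibitem{CJ03} Comon, H., Jacquemard, F.: Ground reducibility is EXPTIME-complete. Inf. Comput. 187(1), 123--153 (2003)
\bibitem{CGGR16} Creus, C., Gasc\'on, A., Godoy, G., Ramos, L.: The HOM problem is EXPTIME-complete. SIAM J. Comput. 45(4), 1230--1260 (2016)
\bibitem{DJLL13} Demri, S., Jurdzi\'nski, M., Lachish, O., Lazi\'c, R.: The covering and boundedness problems for branching vector addition systems. J. Comput. Syst. Sci. 79(1), 23--38 (2013)
\bibitem{ER60} Erd\H{o}s, P., Rado, R.: Intersection theorems for systems of sets. J. London Math. Soc. 35, 85--90 (1960)
\bibitem{HK26} Hagens, K., Kop, C.: Bounded rewriting induction for LCSTRSs. arXiv:2601.02803 (2026)
\bibitem{JK89} Jouannaud, J.-P., Kounalis, E.: Automatic proofs by induction in theories without constructors. Inf. Comput. 82(1), 1--33 (1989)
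\bibitem{KNZ87} Kapur, D., Narendran, P., Zhang, H.: On sufficient-completeness and related properties of term rewriting systems. Acta Informatica 24(4), 395--415 (1987)
\bibitem{KN13} Kop, C., Nishida, N.: Term rewriting with logical constraints. In: FroCoS 2013, LNCS 8152, pp. 343--358 (2013)
\bibitem{LM87} Lassez, J.-L., Marriott, K.: Explicit representation of terms defined by counter examples. J. Autom. Reason. 3(3), 301--317 (1987)
\bibitem{Lug95} Lugiez, D.: Positive and negative results for higher-order disunification. J. Symb. Comput. 20(4), 431--470 (1995)
\bibitem{MN98} Mayr, R., Nipkow, T.: Higher-order rewrite systems and their confluence. Theor. Comput. Sci. 192(1), 3--29 (1998)
\bibitem{McB18} McBride, C.: Everybody's got to be somewhere. In: MSFP 2018, EPTCS 275, pp. 53--69 (2018)
\bibitem{Mil91} Miller, D.: A logic programming language with lambda-abstraction, function variables, and simple unification. J. Log. Comput. 1(4), 497--536 (1991)
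\bibitem{MP03} Momigliano, A., Pfenning, F.: Higher-order pattern complement and the strict $\lambda$-calculus. ACM Trans. Comput. Log. 4(4), 493--529 (2003)
\bibitem{NKN25} Nishida, N., Kojima, M., Nakamura, Y.: Difference of constrained patterns in logically constrained term rewrite systems (full version). arXiv:2507.04080 (2025)
\bibitem{Pla85} Plaisted, D.A.: Semantic confluence tests and completion methods. Inf. Control 65, 182--215 (1985)
\bibitem{Rac78} Rackoff, C.: The covering and boundedness problems for vector addition systems. Theor. Comput. Sci. 6, 223--231 (1978)
\bibitem{Sch16} Schmitz, S.: Implicational relevance logic is 2-ExpTime-complete. J. Symb. Log. 81(2), 641--661 (2016)
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:repair}}
\label{app:repair}

Let $z$ be closed, weakly irreducible, and of type $o$.
Mark each position $e$ such that $z|_e\in\cE$ and no proper subterm of $z|_e$ is in $\cE$.
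The marked positions are pairwise parallel.
List them from left to right as $e_1,\ldots,e_N$.
Let $X_j$ consist of the variables bound at positions $b\le e_j$ with $|e_j|-|b|<k$, so that $|X_j|\le kn$.

We put $z_0=z$, and obtain $z_j$ from $z_{j-1}$ by replacing $z|_{e_j}$ with an $X_j$-similar term $u_j\in\cE$ chosen below.
Each $z_j$ is closed and has type $o$.
Call a position $v$ of $z$ \emph{outer} if no marked position is a prefix of $v$.
For outer $v$ and $|p|\le k$, similarity gives the following:
\begin{description}
\item[(a)] all $z_j$ have the same head at $vp$;
\item[(b)] a variable bound along $p$ in $z|_v$ is free in $z_j|_{vp}$ if and only if it is free in $z|_{vp}$.
\end{description}
For (b), use the local facts over $X_i$ if $vp>e_i$ for some $i$, and the preservation of free variables otherwise.

A \emph{comparison at} an outer position $v$ consists of two parallel positions $P=vp$ and $Q=vq$ with $|p|,|q|\le k$ and $P$ to the left of $Q$, together with lists $\vec{x}$ and $\vec{y}$ of distinct variables bound along $p$ and $q$ in $z|_v$, respectively.
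There are at most $g$ comparisons at $v$.
A comparison is \emph{separated} in $z_j$ if $\lambda\vec{x}.z_j|_P\ne\lambda\vec{y}.z_j|_Q$.

We call $P$ and $Q$ its \emph{sides}.
A side is \emph{upper} if it is a prefix of a marked position, \emph{lower} if it is strictly below a marked position, and \emph{fixed} otherwise.
The subterm at an upper side is rich in every $z_j$.
The subterm at a lower side is poor in $z$.
The subterm at a fixed side is poor and never changes.
A comparison between a rich and a poor subterm is separated, because $\cE$ is closed under renaming.

Given the subterm at one side, separation excludes at most one term at the other side.
We choose $u_j$ to meet the following demands.
\begin{description}
\item[(A)] Suppose that $P>e_j$, $Q\not>e_j$, and the comparison is separated in $z$.
We demand that the new subterm at $P$ is separated from $z|_Q$.
\item[(B)] Suppose that $Q>e_j$, $P\not>e_j$, and the comparison is separated in $z_{j-1}$.
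We demand that the new subterm at $Q$ is separated from $z_{j-1}|_P$.
\item[(C)] Suppose that $e_j=Qr$ is the leftmost marked position at or below $Q$, and $P$ is not fixed.
Let $s$ be the term excluded at $Q$ by $z_{j-1}|_P$.
We make the demand $(\epsilon,s|_r)$.
No demand is needed if $s$ does not exist, or if $s$ differs from $z|_Q$ in a head at a proper prefix of $r$, since these heads never change.
\end{description}
The term $z|_{e_j}$ meets (A) and (B), and (C) concerns the root.
So all of them are demands on $z|_{e_j}$.
In (B) and (C), every marked position comparable with $P$ is to the left of $e_j$, and hence $z_{j-1}|_P=z_N|_P$.
In particular, a comparison handled by (C) is separated in $z_N$, whatever the later replacements are.

\begin{lemma}
\label{lem:count}
At most $c$ demands are made in each step.
\end{lemma}
\begin{proof}
In (A) and (B), the position $v$ is less than $k$ levels above $e_j$.
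So they give at most $kg$ demands together.

In (C), some $e_i$ with $i<j$ is comparable with $P$.
Since $v$ is outer, $e_i>v$.
As $e_j>v$ too, we have $e_{j-1}>v$.
Let $h$ be the longest common prefix of $e_{j-1}$ and $e_j$.
Then $v\le h$.
Both $h$ and $Q$ are prefixes of $e_j$, and $Q\not\le e_{j-1}$, so $h<Q$.
Thus, $v$ is less than $k$ levels above $h$, which depends only on $j$.
So (C) gives at most $kg$ demands.
\qed
\end{proof}

Hence $u_j$ exists, by the definition of an exchange set.

\begin{lemma}
\label{lem:separated}
If a comparison is separated in $z$ or has an upper side, then it is separated in $z_N$.
\end{lemma}
\begin{proof}
If both sides are strictly below the same $e_j$, then the claim follows from $X_j$-similarity.
Suppose that this is not the case.

Let $Q$ be upper.
If $P$ is fixed, then $z_N|_P$ is poor and $z_N|_Q$ is rich.
Otherwise, (C) applies.

Let $Q$ be lower or fixed, so that $z|_Q$ is poor.
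We first note that $z_N|_P$ is separated from $z|_Q$.
If $P$ is upper, this holds because $z_N|_P$ is rich.
Otherwise, the comparison is separated in $z$ by assumption, and either $P$ is fixed or (A) applies.
If $Q$ is fixed, we are done.
If $Q>e_j$, then $z_{j-1}|_P=z_N|_P$ and $z_{j-1}|_Q=z|_Q$.
So the comparison is separated in $z_{j-1}$, and (B) applies.
\qed
\end{proof}

Suppose now that $z_N|_v$ is an instance of $\ell\in L$.
The terms $u_j$ are irreducible, so $v$ is outer.
By (a) and (b), $z|_v$ satisfies (M1) and (M2).
Any two distinct holes of $\ell$ with the same metavariable give a comparison that is not separated in $z_N$.
By Lemma~\ref{lem:separated}, it is not separated in $z$, and both of its sides are poor in $z$.
So $z|_v$ is a weak redex, which is a contradiction.
Therefore, $z_N$ is irreducible.
\qed

\section{Proof of Theorem~\ref{thm:blocks}}
\label{app:blocks}

Call a term \emph{wide} if it has more than $W$ free variables.

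\begin{lemma}
\label{lem:wide}
The wide irreducible terms form an exchange set.
\end{lemma}
\begin{proof}
Let $u$ be wide and irreducible, and let $X$ and the demands be given.
Freeze the variables in $X$ and the heads of $u$ at positions of length at most $k$.
For each demand $(p,s)$ with $p\ne\epsilon$, choose a topmost position where the heads of $u|_p$ and $s$ differ, and freeze the head of $u|_p$ there.
At most $kn+w+c\le3c$ variables are frozen.
More than $5c$ free variables of $u$ have a common type.
So there are distinct unfrozen free variables $y_0,\ldots,y_{c+1}$ of one type.

Let $u_i$ arise from $u$ by swapping $y_0$ and $y_i$, for $1\le i\le c+1$.
These terms are pairwise distinct, wide, irreducible, and $X$-similar to $u$.
They meet the demands below the root, since the chosen heads are unchanged.
Each demand at the root rules out at most one of them.
\qed
\end{proof}

Fix a set $Y$ with $W+kn$ variables of each type in $\cT$.
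Call a term \emph{standard} if it is irreducible, is not wide, and has its free variables in $Y$.
There are exponentially many local facts over $Y$.
So $Y$-similarity has doubly exponentially many classes of standard terms.
A \emph{sunflower} is a set of $c+1$ pairwise $Y$-similar standard terms such that, for each position of length at most $k$, their subterms at this position are either all equal or pairwise distinct.

\begin{lemma}
\label{lem:sunflower}
The renamings of the members of a sunflower form an exchange set.
\end{lemma}
\begin{proof}
Let such a term $u$, a set $X$, and at most $c$ demands be given.
By the size of $Y$, we may rename them so that $u$ is in the sunflower and $X\subseteq Y$.
All members are then $X$-similar to $u$.
Consider a demand $(p,s)$.
If the subterms at $p$ are pairwise distinct, it rules out at most one member.
Otherwise, $p\ne\epsilon$, and all members meet it because $u$ does.
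So some member meets all the demands.
\qed
\end{proof}

For a set $K$ of standard terms, let $K^+$ be the set of standard terms whose immediate subterms are renamings of members of $K$.
Start with $K=\emptyset$.
While there is $u\in K^+\setminus K$ such that $K\cup\{u\}$ contains no sunflower, add $u$ to $K$.
Throughout, $K\subseteq K^+$.

By the sunflower lemma~\cite{ER60}, among more than $w!\,c^w$ distinct sets of a common size at most $w$, there are $c+1$ whose pairwise intersections all coincide.
Apply this to the sets $\{(p,u|_p)\mid |p|\le k\}$.
It follows that $K$ has at most $w!\,c^w$ members in each similarity class.
So the process stops, and $|K|$ is doubly exponential.
The same holds for
\[
|K^+|\le(|\Sigma|+|Y|)\bigl(|K|\,(|Y|+n)^W+1\bigr)^n .
\]

Let $\cE$ consist of the wide irreducible terms and the renamings of the members of all sunflowers contained in the final $K^+$.
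A union of exchange sets is an exchange set, so $\cE$ is one by Lemmas~\ref{lem:wide} and~\ref{lem:sunflower}.

We show by induction that every poor irreducible term $u$ is a renaming of a member of $K$.
Since $u$ is not wide, we may assume that it is standard.
By the induction hypothesis, $u\in K^+$.
If $u\notin K$, then $K\cup\{u\}$ contains a sunflower, which must contain $u$.
Then $u\in\cE$, contrary to $u$ being poor.

A block therefore consists of a head and at most $n$ renamed members of $K$.
This gives the bounds on its free variables and on the number of blocks.

It remains to bound the running time.
The terms in $K$ may be too large to write out, so we share subterms.
A term is determined by its class under renaming and the list of its free variables in order of first occurrence.
We keep one table entry for each class.
It stores the head and, for each immediate subterm, a pointer to its class and its list of variables.
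Within the entry, each variable is named by its type and its index in the list of the whole term or in the relevant binder list.

The list of a term is computable from its head and the lists of its immediate subterms.
Two terms are in the same class if and only if they yield the same entry.
An equation $\lambda\vec{x}.s=\lambda\vec{y}.s'$ between $\lambda$-terms of one type holds if and only if $s$ and $s'$ have the same class and their lists agree after $\vec{x}$ and $\vec{y}$ are replaced by the same fresh variables.
So we can evaluate local facts and (M1)--(M3), and hence enumerate $K^+$.
Sunflowers are found by trying all subsets of size $c+1$, of which there are doubly exponentially many.
This decides membership in $\cE$.
We then determine the poor members of $K$ bottom-up and enumerate the blocks.
All steps take doubly exponential time.
\qed

\section{Proof of Theorem~\ref{thm:plans}}
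\label{app:plans}

Both directions use two observations about an inner node $v$ of a frame.
\begin{description}
\item[(O1)] Let a slot lie at most $k$ levels below $v$. A variable that is bound along the node of this slot, but is not near that node, is bound along $v$.
\item[(O2)] A poor subterm at $vp$ with $|p|\le k$ lies within a leaf at most $k$ levels below~$v$.
\end{description}

\paragraph{From terms to plans.}
Let $z$ be closed, weakly irreducible, and of type $o$.
Take as inner nodes the positions whose subterm has a rich immediate subterm, and as leaves the minimal other positions.
All proper subterms of a leaf are poor, so any redex in a leaf would be weak.
Hence the leaves are blocks, and $z$ is given by a frame and a binding.

Open every slot whose variable is neither old nor near.
Then (P1) and (P2) hold.
Consider each variable $x$ that is not old, bound at $b$, and each node $h$ that is $k$ levels below $b$.
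Suppose that $x$ had a slot in the subtree of $h$, and that all such slots are now open.
Choose one of them.
It lies at least $2k$ levels below $b$.
Add the promise $(x,v')$, where $v'$ is the node on its path exactly $2k$ levels below $b$.
Then (P3) holds.
Each promise has its own chosen slot in its subtree, so the plan is balanced.

For safety, let $v$ be inner and let $z^\circ|_v$ be a weak redex for $\ell$.
Suppose that there is no promise as required.
We show that $z|_v$ is a weak redex, which is a contradiction.
The terms $z$ and $z^\circ$ have their poor subterms at the same positions, so it suffices to check (M1)--(M3).
\begin{itemize}
\item The heads required by (M1) are not fresh variables, so they are the same in $z$.
\item For (M2), let $p$ be a hole of $\ell$, and let $x\in\FV(z|_{vp})$ be bound at $b$ with $v<b\le vp$.
It suffices to show that $x$ is free in $z^\circ|_{vp}$ or is promised at or below $vp$.
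This is clear unless the occurrence of $x$ belongs to a slot that was opened.
Such a slot lies at least $2k$ levels below $b$.
The node $h$ on its path that is $k$ levels below $b$ satisfies $h>vp$.
By construction, the subtree of $h$ contains a slot that still has the variable $x$, or a promise for $x$.
\item By (O2), an equation in (M3) involves only slots at most $k$ levels below $v$.
By (O1), the original variables of the open ones are bound along $v$.
Substituting them for the fresh variables causes no capture in the equation, and so preserves it.
\end{itemize}

\paragraph{From plans to terms.}
Take a safe and balanced plan.
Process the promises in order of decreasing depth.
For $(x,v)$, assign $x$ to a slot of its type in the subtree of $v$ that is still open.
The slots used so far in this subtree were used for promises in this subtree, so balance guarantees that one is left.

Next, process the remaining open slots one by one.
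Give each an old variable that is not near its node and is not yet assigned to a neighbour.
By (P2), there are $C$ old variables of the right type.
At most $2kn$ of them are near, so the choice is possible by the definition of $C$.

Now every formerly open slot has a variable that is not near its node and differs from the variables of all its neighbours.
For the slots of the second phase, this holds by construction.
Consider a slot used for a promise $(x,v)$.
Its neighbours lie in the subtree of the node $k$ levels above $v$.
By (P3), none of them has $x$ in the plan or receives $x$ in the first phase.
None receives $x$ in the second phase, because $x$ is not old.
In particular, distinct slots of one leaf have distinct variables.
So we have a binding, and thus a closed term $z$.

Suppose that $z|_v$ is a weak redex for $\ell$.
Blocks are irreducible, so $v$ is an inner node.
The slots at most $k$ levels below $v$ are pairwise neighbours.
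On these slots, $z$ arises from $z^\circ$ by an injective renaming that moves only the fresh variables.
By (O1), it maps them to variables bound along $v$.
Together with (O2), this shows that $z^\circ|_v$ satisfies (M1) and (M3).

Let $\ell|_p=F(\vec{x})$, and let $x$ be bound along $p$ in $z^\circ|_v$.
If $x$ is free in $z^\circ|_{vp}$ or is promised at or below $vp$, then it is free in $z|_{vp}$, and so it is in $\vec{x}$.
Hence $z^\circ|_v$ satisfies (M2) and is a weak redex, but the promise required by safety does not exist.
This contradiction shows that $z$ is weakly irreducible.
\qed

\section{Proof of Theorem~\ref{thm:core}}
\label{app:core}

By Theorems~\ref{thm:repair}, \ref{thm:blocks}, and~\ref{thm:plans}, it suffices to decide whether a safe and balanced plan exists.
Let $d=|\cT|\le n$.
We use finite bottom-up tree automata whose transitions have weights in $\mathbb{Z}^d$.
A run is \emph{non-negative} if the total weight of each of its subtrees is in $\mathbb{N}^d$.

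\begin{lemma}
\label{lem:automaton}
One can construct in doubly exponential time an automaton that has a non-negative accepting run if and only if a safe and balanced plan exists.
Its transitions have at most $n$ children, and all entries of their weights are at least $-n$.
\end{lemma}
\begin{proof}
Let a variable be bound at $b\le v$.
If it is old, its \emph{address} at $v$ consists of its type and its rank among the variables of this type bound along $v$.
Otherwise, the address consists of its type, the distance $|v|-|b|$, and its index in the list bound at $b$.
By (P1) and (P3), only distances up to $2k$ are needed.
We encode a plan by labelling each node $v$ with
\begin{enumerate}
\item its label in the frame;
\item for each type, the number of variables of this type bound along $v$, truncated at $C$;
\item for each slot at $v$, the mark ``open'' or the address of its variable, and the addresses of the variables promised at $v$;
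\item the set of addresses of the old variables that are bound along $v$ and assigned to a slot in the subtree of $v$.
\end{enumerate}
There are doubly exponentially many labels.

We claim that a labelled tree encodes a safe plan if and only if, at every node, the labels at most $3k$ levels below it pass a certain test, with an additional test at the root.
The frame conditions and the correctness of items 2 and 4 concern a node and its children.
Conditions (P1) and (P2), distinctness of variables within a leaf, and validity of the addresses of old variables concern a single node.
Any other address must denote a variable of the stated type that exists and is not old.
This, as well as (P3), is checked at the parent of the binding position, which is at most $2k+1$ levels above all nodes involved.
At the root, we check that the type is $o$, that the numbers in item 2 are zero, and that no address points to the root or above it.

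Consider safety at an inner node $v$.
By (O2), poorness, (M1), and (M3) depend only on the nodes at most $k$ levels below $v$ and on their blocks.
The addresses and item 2 tell which of their slots have equal variables, and which have a given variable bound below $v$.
Condition (M2) and the required promise concern variables bound at most $k$ levels below $v$.
For an old variable, item 4 tells whether it occurs below a given node.
Any other variable has all its slots and promises at most $3k$ levels below $v$.
Occurrences inside a block are read from the table of Theorem~\ref{thm:blocks}.
This proves the claim.

The states of the automaton are the labelled trees cut off below depth $3k$.
There are doubly exponentially many of them.
A transition forms the state of a node from its label and the states of its children, and exists if the test is passed.
The final states are those that pass the test at the root.
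For each type, the weight is the number of open slots at the node minus the number of promises at the node.
By (P3), a node has at most $n$ promises.
A run is non-negative if and only if its plan is balanced.
\qed
\end{proof}

Let $S$ be the number of states, and put
\[
H_0=S,\qquad H_i=S\,(nH_{i-1})^i+H_{i-1}.
\]
Since $H_i\le(2nH_{i-1})^{i+1}$ and $d\le n$, the number $H_d$ is doubly exponential.

\begin{lemma}[cf.~\cite{Rac78,DJLL13}]
\label{lem:height}
If there is a non-negative accepting run, then there is one of height less than $H_d$.
\end{lemma}
\begin{proof}
A \emph{path} is a sequence of steps $(q_{j-1},a_j,q_j)$, where the $q_j$ are states and each $a_j\in\mathbb{Z}^d$ has entries at least $-n$.
It starts with an initial vector, and each step adds $a_j$.
For $I\subseteq\{1,\ldots,d\}$, the path is \emph{$I$-admissible} if the coordinates in $I$ are never negative.
We claim that every $I$-admissible path has a subsequence of fewer than $H_{|I|}$ steps that is an $I$-admissible path with the same initial vector and the same first and last states.

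For $I=\emptyset$, remove cycles of states.
Let $|I|=i>0$.
Split the path at the first moment when some coordinate in $I$ is at least $nH_{i-1}$, or at its end if there is no such moment.
In the first part, remove the segments between repetitions of the same state with the same values on $I$.
At most $S(nH_{i-1})^i$ steps remain, and the values on $I$ at the split are unchanged.
If there is a second part, apply the induction hypothesis to it, with the large coordinate removed from $I$.
Fewer than $H_{i-1}$ steps remain, so that coordinate also stays non-negative.
This proves the claim.

Now take a non-negative accepting run with the fewest nodes.
A branch from a leaf to the root gives a $\{1,\ldots,d\}$-admissible path.
Its initial vector is the weight of the leaf.
The vector of a step is the weight of its transition plus the total weights of the subtrees beside the branch, which are non-negative.
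A subsequence as in the claim, together with the side subtrees of its steps, is again a non-negative accepting run.
By minimality, the branch has fewer than $H_d$ steps.
\qed
\end{proof}

Let $B=nH_d$.
Define the \emph{value} of a node in a run as its weight plus the values of its children, truncated at $B$ in each coordinate.
A value never exceeds the total weight of the subtree.
So a run with non-negative values is non-negative.

Conversely, take a non-negative run of height less than $H_d$, and fix a coordinate.
We show by induction that a node of height $h$ has a value that is equal to its total weight or is at least $B-nh$.
In both cases, the value is non-negative.
If the values of all children equal their total weights, then the value is the total weight or $B$.
Otherwise, some child has a value at least $B-n(h-1)$, the other children have non-negative values, and the weight is at least $-n$.

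By Lemma~\ref{lem:height}, it therefore suffices to compute, as a least fixed point, the pairs of a state and a value in $\{0,\ldots,B\}^d$ that are reached by runs with non-negative values, and to look for a final state among them.
There are doubly exponentially many pairs, and each transition has at most $n$ children.
So this takes doubly exponential time.
\qed

\section{Proof of Proposition~\ref{prop:target}}
\label{app:target}

Let $F_1:\tau_1,\ldots,F_r:\tau_r$ be the metavariables of $t$.
Add a fresh base type $o$ and a constant $\symb{top}:\tau_1\to\cdots\to\tau_r\to o$.
Write $\langle\theta\rangle$ for $\symb{top}(F_1\theta,\ldots,F_r\theta)$.
The closed terms of type $o$ are exactly the terms $\langle\theta\rangle$ for closed substitutions $\theta$ over $\Sigma$.

Call a position of $t$ \emph{solid} if it is not a hole.
Let $L'$ consist of $L$ and all patterns $\langle\sigma\rangle$ of depth at most $m+1$ such that $t\sigma$ has an $L$-redex at a solid position.
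Here, the metavariables of $t\sigma$ are read as free variables.
We compute $L'$ by enumerating all patterns of this depth, up to the names of metavariables.

We show that, for closed $\theta$, the term $t\theta$ is $L$-reducible if and only if $\langle\theta\rangle$ is $L'$-reducible.
The subterms of $t\theta$ at the holes of $t$ are renamings of the immediate subterms of $\langle\theta\rangle$, and each of the latter occurs in this way.
So $t\theta$ has a redex at or below a hole if and only if $\langle\theta\rangle$ has a redex below the root.
If $\langle\theta\rangle$ is an instance of some $\langle\sigma\rangle\in L'$, then $t\theta$ is an instance of $t\sigma$, and so it has a redex at a solid position.

It remains to consider a solid position $v$ such that $(t\theta)|_v$ is an instance of some $\ell\in L$.
We may assume that $\ell$ and $t$ share no metavariables.
Let the \emph{erasure} $s^\flat$ of a term or pattern $s$ be the first-order term obtained as follows:
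drop the binders, replace each hole $F(\vec{x})$ by the first-order variable $F$, and replace every other variable head by a function symbol that depends only on its type.
Erasure is invariant under renaming of ordinary variables.
So $(t|_v)^\flat$ and $\ell^\flat$ have the common instance $((t\theta)|_v)^\flat$, and hence a most general unifier $\mu$.
Each $F_i\mu$ has depth at most $m$, since a most general unifier can be represented by an acyclic graph on the nodes of the input terms~\cite{BN98}.

The erasure of the body of $F_i\theta$ is an instance of $F_i\mu$.
Cut this body at the variable positions of $F_i\mu$.
That is, replace each subterm $s$ at such a position by $G_{[s]}(\vec{y})$, where $\vec{y}$ lists the free variables of $s$ in order of first occurrence, and the metavariable $G_{[s]}$ depends only on the class of $s$ under renaming.
This defines a substitution $\sigma$ such that $\langle\sigma\rangle$ is a pattern of depth at most $m+1$ and $\langle\theta\rangle$ is an instance of it.

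The term $(t\sigma)|_v$ arises from $(t\theta)|_v$ by cutting at the variable positions of $(t|_v)^\flat\mu=\ell^\flat\mu$.
These positions lie at or below the holes of $\ell$, and they are placed identically below holes with the same metavariable.
Cutting preserves the free ordinary variables and commutes with their renaming.
So (M1)--(M3) still hold, and $(t\sigma)|_v$ is an instance of $\ell$.
Hence $\langle\sigma\rangle\in L'$, and $\langle\theta\rangle$ is a redex.
\qed

\section{Proof of Theorem~\ref{thm:guards}}
\label{app:guards}

We treat each defined symbol $f$ separately.
Discard the other defined symbols, and all left-hand sides that contain one of them or contain $f$ below the root.
Give $f$ a fresh result type $o$.
We have to decide whether there is a closed irreducible term of type $o$.
In such a term, rules with non-monadic guards can apply only at the root.
Define $k$, $w$, and $c$ as in Section~\ref{sec:prelim}, without counting the values in $n$, and put $M=w+c+1$.

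Consider the one-variable constraints in the monadic guards, together with $x=\mathsf{v}$ for each value $\mathsf{v}$ in a left-hand side.
Put two values of one sort into the same \emph{class} if they satisfy the same of these constraints.
There are finitely many classes.

\begin{lemma}
\label{lem:values}
If there is a closed irreducible term of type $o$, then there is one that contains at most $M$ values from each class.
\end{lemma}
\begin{proof}
Let $z$ be such a term, and let $V$ be the set of values at its positions of length at most $k$.
Then $|V|\le w$.
Call a class \emph{large} if it has more than $M$ members.
In each large class, choose a \emph{palette} of $c+1$ values outside $V$.
Mark the positions of $z$ that carry a value outside $V$ from a large class.

Define comparisons for these marked positions as in Appendix~\ref{app:repair}.
Values have no arguments, so no side is lower.
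From left to right, replace each marked value by a member of the palette of its class that meets the demands (C).
This is possible by the count in Lemma~\ref{lem:count}.
The resulting term $z'$ contains at most $M$ values from each class.

A comparison with two upper sides is separated in $z'$ by (C).
So is one with exactly one upper side, because palette values occur exactly at the marked positions.
The sides of all other comparisons are unchanged.
Thus, if (M3) holds at some position of $z'$, then it holds there in $z$.
Condition (M2) is unaffected.
So is (M1), since the values in left-hand sides form singleton classes.
Monadic guards depend only on classes, and the other guards inspect only unmarked positions.
So every redex position of $z'$ is one of $z$, and $z'$ is irreducible.
\qed
\end{proof}

For each class $A$, compute $\min(M,|A|)$ by satisfiability tests, and take this many variables to stand for pairwise distinct members of $A$.
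Let $U$ be the set of all these variables.
A \emph{table} assigns a truth value to every instance of a guard with variables from $U$.
There are finitely many tables.
A satisfiability test tells whether a table is realized by pairwise distinct values from the prescribed classes.

For each realized table, form an unconstrained PRS over a finite signature as follows.
Use the members of $U$ as constants in place of the values.
A value in a left-hand side becomes the constant of its singleton class.
Instantiate the variables of each guard in its left-hand side in all the ways that the table makes true.

A closed irreducible term of one of these systems yields one of the constrained system, by inserting values that realize the table.
Conversely, take a term as in Lemma~\ref{lem:values}.
Its values extend to a choice of $\min(M,|A|)$ values from each class $A$.
This choice realizes a table, and the term is irreducible in the corresponding system.
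So finitely many applications of Theorem~\ref{thm:core} decide the question.
\qed

\end{document}
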